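# Learning Curves of Gaussian Process Models: No Jumps, the Exact Largest Drop, and Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning curves are used to decide whether more data are worth collecting. In a well-specified Bayesian model the curve is nonincreasing. With Gaussian inputs, it is known to be smooth for a Gaussian prior and to jump for some discrete priors. However, existing analyses do not tell whether a Gaussian prior excludes jumps for other input distributions, or whether the curve is convex. We answer both questions. In Gaussian process classification, including noiseless halfspaces, adding $m$ examples to $n$ lowers the Bayes error by at most $(m/n)^{1/4}$, for every kernel and input distribution. In regression with a kernel bounded by one, the largest possible drop is $(1+o(1))\frac mn\,\omega(\frac nm)$, where $\omega$ is the Lambert function. This exceeds what convexity allows. Finally, we prove that the regression curve is convex at every sample size for centered elliptical features, and at all large sample sizes for continuous kernels on compact spaces.

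## 1 Introduction

The **learning curve** is the expected test error as a function of the number of training examples. It is extrapolated in order to select models and plan data collection [1], often under the assumption that it is **convex**, so that each example helps less than the previous one [2].

For a well-specified Bayesian model, the curve is nonincreasing, but its shape depends on the prior. With Gaussian inputs, the perceptron with binary weights has a **jump**, or first-order phase transition: its error falls by a constant while the sample grows by a vanishing fraction [3, 4, 5]. With Gaussian weights and the same inputs, the curve is smooth [6].

These analyses compute the entire curve, and they need Gaussian or independent features to do so. Distribution-free results [7, 8] bound the height of the curve and say little about its increments. This leaves two basic questions about Gaussian process (GP) models.

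1. Can a Gaussian prior produce a jump for some kernel and input distribution? How large can a drop be?
2. Is the learning curve of GP regression convex?

Smoothness and convexity are working assumptions in this area rather than formally stated conjectures. We know of no earlier answer to either question. For the second, we know of none even for general Gaussian features at finite sample sizes.

In this paper, we first show in Theorem 1 that GP classification has no jumps, with no assumption on the kernel or the inputs. For regression with a bounded kernel, Theorems 2 and 3 determine the largest possible drop, including the leading constant, and all asymptotically possible pairs of consecutive drops. Theorem 4 gives the optimal order for logistic and probit models.

Theorem 3 answers the second question negatively in general. Our other contribution is a positive answer in the two standard settings: Gaussian or elliptical features (Theorem 5), and a fixed continuous kernel with many examples (Theorem 6).

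## 2 Preliminaries

### 2.1 Gaussian Process Models

We identify an input with its feature vector $X\in\mathbb R^d$, whose law $\mu$ is arbitrary. The latent function is $x\mapsto W^\top x$ with $W\sim\mathcal N(0,I)$, so the kernel is $x^\top x'$. Any other prior covariance can be absorbed into $X$. The training data are $Z^n=(X_i,Y_i)_{i\le n}$ and the test pair is $(X,Y)$. The inputs, the noise variables and $W$ are mutually independent. We say that the kernel is **bounded by $\kappa$** if $|X|^2\le\kappa$ almost surely.

In **classification**, $Y=\operatorname{sign}(W^\top X+\xi)$ with $\operatorname{sign}(0)=1$. The noise $\xi$ is either zero or has a log-concave density. This covers noiseless halfspaces and the probit and logistic models. With $\bar p_n=P(Y=1\mid X,Z^n)$, the Bayes error and the Brier risk are
$$\mathrm{err}_n=\mathbb E\min(\bar p_n,1-\bar p_n),\qquad \mathrm{br}_n=\mathbb E\,\bar p_n(1-\bar p_n).$$

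In **regression**, $Y=W^\top X+\xi$ with $\xi\sim\mathcal N(0,\sigma^2)$, $\sigma>0$, and $\mathbb E|X|^2<\infty$. Define
$$\Sigma=\mathbb EXX^\top,\qquad S_n=\Big(I+\sigma^{-2}\sum_{i\le n}X_iX_i^\top\Big)^{-1},\qquad T_n=S_n^{1/2}\Sigma S_n^{1/2}.$$
The learning curve is the excess squared error of the posterior mean, $\varepsilon_n=\mathbb E\operatorname{tr}T_n$.

Given $Z^n$, the remaining regression problem is a model of the same form with input $\tilde X=S_n^{1/2}X$. This input has second moment $T_n$ and satisfies $|\tilde X|\le|X|$. We call this the **restart property**. Explicitly,
$$S_{n+m}=S_n^{1/2}(I-B)S_n^{1/2},\qquad B=A(I+A)^{-1},\qquad A=\sigma^{-2}\sum_{i=n+1}^{n+m}\tilde X_i\tilde X_i^\top. \tag{1}$$

None of our bounds depends on $d$. Hence our inequalities for learning curves extend to features in $\ell^2$, by truncating to $d$ coordinates and letting $d\to\infty$. In regression, $\varepsilon_n$ converges by dominated convergence. In classification, the truncated and original labels of $n+1$ points agree with probability tending to one, so the optimal risks converge.

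### 2.2 Inequalities for Log-concave Measures

We use two published results.

**Lemma 1.** *Let $\pi$ have density proportional to $e^{-|w|^2/2-V(w)}$, where $V:\mathbb R^d\to(-\infty,\infty]$ is convex.*

*(a) (Transportation inequality [9, 10].) For every probability measure $\nu$, there is a coupling $(W,W')$ of $\nu$ and $\pi$ with $\mathbb E|W-W'|^2\le2\,\mathrm{KL}(\nu\|\pi)$.*

*(b) (Brascamp–Lieb inequality [11].) If $V$ is $C^2$, then every bounded $C^1$ function $h$ satisfies $\operatorname{Var}_\pi h\le\mathbb E_\pi[\nabla h^\top(I+\nabla^2V)^{-1}\nabla h]$.*

## 3 Absence of Jumps in Classification

Our first result bounds the value of arbitrary side information received after $n$ random examples. Throughout, $n,m\ge1$ unless stated otherwise. The proofs are in the appendices.

**Theorem 1.** *In the classification model, let $U$ be any random variable such that $(W,Z^n,U)$ is independent of the test input and test noise. Then*
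$$\mathbb E\big|P(Y=1\mid X,Z^n,U)-\bar p_n\big|\le\Big(\frac{4\,I(W;U\mid Z^n)}{\pi n}\Big)^{1/4}. \tag{2}$$
*In particular, for every dimension and every input distribution,*
$$\mathrm{err}_n-\mathrm{err}_{n+m}\le(m/n)^{1/4},\qquad \mathrm{br}_n-\mathrm{br}_{n+m}\le(m/n)^{1/4}. \tag{3}$$

Thus $o(n)$ further examples lower the error by $o(1)$, even if the kernel and the input distribution are chosen as functions of $n$. By Eq. (2), the same holds for $o(n)$ adaptively chosen label queries. The perceptron with binary weights shows that an assumption on the prior is needed.

## 4 Exact Characterization of the Largest Drop

### 4.1 Upper Bound for Regression

In regression we can follow the whole spectrum of $T_n$.

**Lemma 2.** *Suppose that the kernel is bounded by $\kappa$, and put $s=\kappa+\sigma^2$. For $0\le l\le n$,*
$$\mathbb E\operatorname{tr}\big[T_n\,e^{(n-l)T_n/s}\big]\le\mathbb E\operatorname{tr}\big[T_n(I-T_n/s)^{-(n-l)}\big]\le\varepsilon_l .$$

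The second inequality is an equality for orthonormal inputs in the noiseless limit. There, a direction of probability $\lambda$ survives each example with probability $1-\lambda$. The lemma yields a three-point inequality that takes the place of convexity.

**Theorem 2.** *Suppose that the kernel is bounded by $\kappa$. For every noise level and $0\le l\le n$, the drop $\Delta=\varepsilon_n-\varepsilon_{n+m}$ satisfies*
$$\Delta\exp\Big(\frac{(n-l)\Delta}{\kappa m}\Big)\le\varepsilon_l-\varepsilon_{n+m}. \tag{4}$$
*Let $\omega(t)$ be the positive solution of $\omega e^\omega=t$. Then*
$$\varepsilon_n-\varepsilon_{n+m}\le\kappa\,\frac mn\,\omega\Big(\frac nm\Big),\qquad \varepsilon_n-\varepsilon_{n+1}\le\frac\kappa n\ln\Big(2+\frac\kappa{\sigma^2}\Big). \tag{5}$$

For $l<n$, applying $e^t\ge1+t$ in Eq. (4) gives
$$\varepsilon_n-\varepsilon_{n+m}\le\sqrt{\kappa\cdot m\,\frac{\varepsilon_l-\varepsilon_n}{n-l}} .$$
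The future gain is therefore at most the geometric mean of $\kappa$ and the gain predicted by linear extrapolation. This gives a rule for stopping data collection that needs no convexity assumption.

### 4.2 Matching Lower Bound

**Theorem 3.** *Consider all regression models with kernel bounded by $\kappa$.*

*(a) As $n\to\infty$, uniformly in $m\ge1$,*
$$\sup\,(\varepsilon_n-\varepsilon_{n+m})=(1+o(1))\,\kappa\,\frac mn\,\omega\Big(\frac nm\Big).$$

*(b) Fix $\delta>0$ and $a,b\ge0$. There is a sequence of models with $n\to\infty$, $m/n\to\delta$ and*
$$\kappa^{-1}(\varepsilon_0-\varepsilon_n,\ \varepsilon_n-\varepsilon_{n+m})\to(a,b)$$
*if and only if $\,b\,e^{b/\delta}\le a+b\le1$.*

A convex curve satisfies $\varepsilon_n-\varepsilon_{n+m}\le\kappa m/(n+m)$. By part (a), a single example can be worth $(1+o(1))\kappa\ln n/n$, which is larger by a factor of about $\ln n$. By Eq. (5), an unbounded factor requires a diverging signal-to-noise ratio.

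### 4.3 Logistic and Probit Models

Lemma 2 also sharpens Theorem 1 for the Brier risk when the likelihood is smooth.

**Theorem 4.** *In the classification model, suppose that the kernel is bounded by $\kappa$ and that $\xi$ is symmetric with distribution function $F>0$. Suppose that $\ell=-\ln F$ is $C^2$ with $0\le\ell''\le\beta$. Then*
$$\mathrm{br}_n-\mathrm{br}_{n+1}\le\frac{\beta\kappa(1+\beta\kappa)}{2n}.$$

We can take $\beta=1/4$ for the logistic model and $\beta=1$ for the probit model. The order $1/n$ is optimal. Indeed, let $X$ be uniform on $n\ge2$ orthogonal vectors of squared length $\kappa$. With probability $(1-1/n)^n/n$, example $n+1$ is the first one located at the test input, and it then lowers the risk by a positive constant.

## 5 Convexity in Regression

We say that $X$ is **centered elliptical** if $X=L\zeta$ for a $d\times d$ matrix $L$ and a rotation-invariant random vector $\zeta$. Examples are centered Gaussian and Student vectors and uniform distributions on centered solid ellipsoids, each combined with any prior covariance.

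**Theorem 5.** *If $X$ is centered elliptical, then $\varepsilon_n-2\varepsilon_{n+1}+\varepsilon_{n+2}\ge0$ for all $n\ge0$ and all $\sigma>0$.*

The proof uses the fact that the second difference of $n\mapsto I(W;Z^n)$ is minus the conditional mutual information between two examples. Futami and Iwata [12] call this quantity the sensitivity; see also [13]. We show that the second difference of $\varepsilon_n$ is twice the derivative of the sensitivity along a deformation that stretches the large eigendirections of $\Sigma$. We then show that this deformation increases the sensitivity.

For general inputs, convexity holds once the posterior variance is below the noise variance.

**Theorem 6.** *Suppose that the kernel is bounded by $\kappa$.*

*(a) If $\kappa\le\sigma^2$, then $(\varepsilon_n)_{n\ge0}$ is convex.*

*(b) Suppose that $\mu$ is concentrated on the union of $J$ sets, each with diameter at most $\sigma/\sqrt2$ and probability at least $q>0$. Put $\rho_n=2J(1-q)^{\lfloor n/2\rfloor}$. Then*
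$$\varepsilon_n-2\varepsilon_{n+1}+\varepsilon_{n+2}\ge(1-\rho_n)\frac{\sigma^2\|\Sigma\|^3}{72(\sigma^2+n\kappa)^3}-\kappa\rho_n .$$

Here $\|\cdot\|$ is the operator norm. A continuous kernel on a compact metric space has a compact set of features, so part (b) applies to it under every input distribution. Since $\rho_n$ decays exponentially, its learning curve is strictly convex for all large $n$, unless it is identically zero.

## 6 Related Work

Viering and Loog [1] review the known shapes of learning curves, including monotonicity under a correct prior and phase transitions. For GP regression, Opper and Vivarelli [8] give bounds, and Sollich and Halees [14] give spectral approximations. Differentiating in an auxiliary parameter of the prior, as we do for Theorem 5, is a device from this literature. Nakkiran et al. [15] prove monotonicity of optimally tuned ridge regression for isotropic Gaussian inputs. Asymptotically exact curves are known for independent features [5, 13]. These results do not determine the sign of a second difference at finite $n$.

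The pinning lemma [16, 17] shows that posterior correlations are small on average over the sample size. It holds for binary weights too, so by itself it cannot exclude jumps. In GP regression, where the posterior covariance decreases along every sample path, it can be adapted to bound the drop by $O(\sqrt{m/n})$. Matrix concentration, as used in [18], gives $\|T_n\|=O(\ln n/n)$ and hence a drop of $O(m\ln n/n)$. Neither argument gives the law in Theorem 3. The one-step update behind Lemma 2 is familiar from [14] and from randomly pivoted Cholesky decomposition [19]. Our addition is a time-dependent potential that loses nothing on orthogonal inputs.

Log-concavity has been used to prove concentration of overlaps in disordered systems [20]. The vector $h$ in the proof of Theorem 1 consists of the Chow parameters of a halfspace. Pairing it with the weight vector is a classical way to show that these parameters determine the halfspace [21, 22]. We apply this pairing to an optimal coupling of two posteriors.

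## 7 Examples

**Fitting a line.** Let $X=(1,2t)$ with $t$ uniform on $[-1,1]$, so that $\Sigma=\operatorname{diag}(1,4/3)$, and let $\sigma\to0$. After one example, the unresolved direction is proportional to $(-2t,1)$. Hence
$$\varepsilon_0=\tfrac73,\qquad \varepsilon_1\to\mathbb E\,\frac{4t^2+4/3}{1+4t^2}=1+\tfrac16\arctan2,\qquad \varepsilon_2\to0 .$$
The second difference tends to $(1-\arctan2)/3<0$. Convexity thus fails already for this model at small noise.

**Size of the largest drop.** The table shows the limit in Theorem 3(a), in units of $\kappa$.

| Growth of the sample | Largest drop | Largest drop of a convex curve |
|---|---|---|
| 100% | 0.567 | 0.500 |
| 10% | 0.175 | 0.091 |
| 1% | 0.034 | 0.010 |

**Heavy-tailed features.** Take $M=m=1$ and $p_1\ll1/n$ in Lemma 3 of Appendix C. Then $\varepsilon_n/\varepsilon_0$ is arbitrarily close to one and $\varepsilon_{n+1}/\varepsilon_0$ is arbitrarily close to zero. So in regression, $\kappa$ cannot be replaced by $\mathbb E|X|^2$.

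## 8 Conclusion

We showed that GP learning curves cannot jump, for all kernels in classification and for bounded kernels in regression. For regression, we found the exact largest drop, and showed that convexity fails in general but holds for elliptical features and for continuous kernels on compact spaces at large sample sizes. We did not determine the best exponent for the Bayes error in Eq. (3), which lies between $1/4$ and $1$.

## References

[1] T. Viering and M. Loog. The shape of learning curves: a review. *IEEE TPAMI*, 2023.

[2] F. Mohr and J. N. van Rijn. Fast and informative model selection using learning curve cross-validation. *IEEE TPAMI*, 2023.

[3] G. Györgyi. First-order transition to perfect generalization in a neural network with binary synapses. *Phys. Rev. A*, 1990.

[4] H. S. Seung, H. Sompolinsky, and N. Tishby. Statistical mechanics of learning from examples. *Phys. Rev. A*, 1992.

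[5] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová. Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS*, 2019.

[6] M. Opper and D. Haussler. Generalization performance of Bayes optimal classification algorithm for learning a perceptron. *Phys. Rev. Lett.*, 1991.

[7] D. Haussler, M. Kearns, and R. Schapire. Bounds on the sample complexity of Bayesian learning using information theory and the VC dimension. *Machine Learning*, 1994.

[8] M. Opper and F. Vivarelli. General bounds on Bayes errors for regression with Gaussian processes. *NIPS 11*, 1999.

[9] M. Talagrand. Transportation cost for Gaussian and other product measures. *GAFA*, 1996.

[10] S. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *GAFA*, 2000.

[11] H. Brascamp and E. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 1976.

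[12] F. Futami and T. Iwata. Information-theoretic analysis of test data sensitivity in uncertainty. arXiv:2307.12456, 2023.

[13] G. Reeves and H. Pfister. The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory*, 2019.

[14] P. Sollich and A. Halees. Learning curves for Gaussian process regression: approximations and bounds. *Neural Computation*, 2002.

[15] P. Nakkiran, P. Venkat, S. Kakade, and T. Ma. Optimal regularization can mitigate double descent. *ICLR*, 2021.

[16] A. Montanari. Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.*, 2008.

[17] P. Raghavendra and N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*, 2012.

[18] A. Rudi, R. Camoriano, and L. Rosasco. Less is more: Nyström computational regularization. *NIPS*, 2015.

[19] Y. Chen, E. Epperly, J. Tropp, and R. Webber. Randomly pivoted Cholesky: practical approximation of a kernel matrix with few entry evaluations. *Comm. Pure Appl. Math.*, 2025.

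[20] J. Barbier, D. Panchenko, and M. Sáenz. Strong replica symmetry for high-dimensional disordered log-concave Gibbs measures. *Information and Inference*, 2022.

[21] C. K. Chow. On the characterization of threshold functions. *Symposium on Switching Circuit Theory and Logical Design*, 1961.

[22] R. O'Donnell and R. Servedio. The Chow parameters problem. *SIAM J. Comput.*, 2011.

[23] C. Villani. *Optimal Transport: Old and New*. Springer, 2009.

## A Proof of Theorem 1

Write $\mathcal I=I(W;U\mid Z^n)$, which we may assume finite. Both $P(\xi\ge-t)$ and $P(\xi<-t)$ are log-concave in $t$. Hence the posterior $p(W\mid Z^n)$ has the form required in Lemma 1.

Construct $W'$ so that, given $(Z^n,U)$, the pair $(W,W')$ is an optimal quadratic coupling of $p(W\mid Z^n,U)$ and $p(W\mid Z^n)$. The coupling can be chosen measurably [23, Corollary 5.22] and independently of the test variables $(X,\xi)$. Averaging Lemma 1(a) gives
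$$\mathbb E|W-W'|^2\le2\mathcal I. \tag{6}$$
Moreover, $(W',Z^n)$ has the same law as $(W,Z^n)$.

Put $\hat X=X/|X|$, with $\hat X=0$ if $X=0$, and define
$$h(w)=\mathbb E\big[\operatorname{sign}(w^\top X+\xi)\hat X\big],\qquad \hat h=\frac1n\sum_{i\le n}Y_i\hat X_i .$$
Given $W$, the summands of $\hat h$ are i.i.d., with mean $h(W)$ and norm at most one. Thus $\mathbb E|\hat h-h(W)|^2\le1/n$. Since $\hat h$ is a function of $Z^n$, the same bound holds for $W'$. Therefore $\mathbb E|h(W)-h(W')|^2\le4/n$.

Let $Y'=\operatorname{sign}(W'^\top X+\xi)$. By the Cauchy–Schwarz inequality and Eq. (6),
$$\mathbb E\big[(Y-Y')(W-W')^\top\hat X\big]=\mathbb E\big[(h(W)-h(W'))^\top(W-W')\big]\le2\sqrt{2\mathcal I/n}. \tag{7}$$

Next we bound the left-hand side from below in terms of $q=P(Y\ne Y')$. If $X=0$, then $Y=Y'$. If $X\neq0$, put $G=(W^\top X+\xi)/|X|$ and define $G'$ in the same way from $W'$. The integrand on the left of Eq. (7) equals
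$$(Y-Y')(G-G')=2(|G|+|G'|)\,\mathbf 1\{Y\ne Y'\}.$$
Given $(X,\xi)$, each of $G$ and $G'$ is Gaussian with variance one, so it lies in $[-t,t]$ with probability at most $t\sqrt{2/\pi}$. Hence
$$\mathbb E\big[|G|\mathbf 1\{Y\neq Y'\}\big]\ge\int_0^\infty\big(q-t\sqrt{2/\pi}\big)_+\,dt=q^2\sqrt{\pi/8},$$
and likewise for $G'$. Eq. (7) now gives $\sqrt{2\pi}\,q^2\le2\sqrt{2\mathcal I/n}$, that is, $q^4\le4\mathcal I/(\pi n)$.

By construction, $P(Y'=1\mid X,Z^n,U)=\bar p_n$. So the left-hand side of Eq. (2) is at most $q$, which proves Eq. (2).

Finally, let $U$ consist of the next $m$ examples. Their inputs are independent of $(W,Z^n)$ and their labels are binary, so $\mathcal I\le m\ln2$. Since $4\ln2<\pi$, and both $\min(p,1-p)$ and $p(1-p)$ are 1-Lipschitz, Eq. (3) follows. ∎

## B Proofs of Lemma 2 and Theorem 2

**Proof of Lemma 2.** The eigenvalues of every $T_k$ lie in $[0,\kappa]$, and $\kappa<s$. The first inequality follows from $e^t\le(1-t)^{-1}$ for $0\le t<1$.

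For the second, let $g_j(\lambda)=\lambda(1-\lambda/s)^{-j}$. On $[0,\kappa]$, this function is nonnegative and convex, and it vanishes at zero. Let $T$ have eigenpairs $(\lambda_i,e_i)$ with $\lambda_i\in[0,\kappa]$, and let $0\preceq C\preceq I$. For a unit vector $v$, the weights $(e_i^\top Cv)^2$ sum to at most one. Jensen's inequality therefore gives
$$g_j(v^\top CTCv)\le v^\top Cg_j(T)Cv .$$
Summing over an eigenbasis of $CTC$, we obtain the standard trace inequality
$$\operatorname{tr}g_j(CTC)\le\operatorname{tr}\big[g_j(T)C^2\big]. \tag{8}$$

By Eq. (1), $T_{k+1}$ has the same eigenvalues as $CT_kC$, where
$$C^2=I-uu^\top,\qquad u=\frac{\tilde X}{\sqrt{\sigma^2+|\tilde X|^2}},\qquad \tilde X=S_k^{1/2}X_{k+1}.$$
Since $|\tilde X|^2\le\kappa$, we have $\mathbb E[uu^\top\mid Z^k]\succeq T_k/s$. Eq. (8) then gives
$$\mathbb E\big[\operatorname{tr}g_{j+1}(T_{k+1})\mid Z^k\big]\le\operatorname{tr}\big[g_{j+1}(T_k)(I-T_k/s)\big]=\operatorname{tr}g_j(T_k).$$
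Iterating, we get $\mathbb E\operatorname{tr}g_{n-l}(T_n)\le\mathbb E\operatorname{tr}g_0(T_l)=\varepsilon_l$. ∎

**Proof of Theorem 2.** Let $\lambda_i$ be the eigenvalues of $T_n$. Let $b_i\in[0,1]$ be the diagonal entries, in the corresponding eigenbasis, of the matrix $B$ in Eq. (1). Then
$$\Delta=\mathbb E\sum_ib_i\lambda_i,\qquad \varepsilon_{n+m}=\mathbb E\sum_i(1-b_i)\lambda_i .$$
The matrix $A$ has rank at most $m$ and trace at most $m\kappa/\sigma^2$. Since $t/(1+t)$ is increasing and concave, $\sum_ib_i=\operatorname{tr}B\le c:=m\kappa/s$. Hence $c^{-1}\mathbb E\sum_ib_i\delta_{\lambda_i}$ has mass at most one. Adding an atom at zero makes it a probability measure $\nu$ with mean $\Delta/c$.

Let $g(\lambda)=\lambda e^{(n-l)\lambda/s}$, which is convex and satisfies $g(\lambda)\ge\lambda$. Lemma 2 and Jensen's inequality for $\nu$ give
$$\varepsilon_l\ge\mathbb E\sum_ib_ig(\lambda_i)+\mathbb E\sum_i(1-b_i)g(\lambda_i)\ge c\,g(\Delta/c)+\varepsilon_{n+m}.$$
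Since $cs=m\kappa$, this is Eq. (4).

Taking $l=0$ and $t=n\Delta/(\kappa m)$, we get $te^t\le n/m$, because $\varepsilon_0\le\kappa$. This is the first bound in Eq. (5).

For the second bound, take $m=1$. Then $B=uu^\top$, so $\mathbb E[b_i\mid Z^n]\le\lambda_i/\sigma^2$. Jensen's inequality for $\nu$ and Lemma 2 give
$$e^{n\Delta/\kappa}\le\int e^{n\lambda/s}\,d\nu\le1+\frac{s}{\kappa\sigma^2}\,\mathbb E\sum_i\lambda_ie^{n\lambda_i/s}\le1+\frac s{\sigma^2}=2+\frac{\kappa}{\sigma^2}. \qquad∎$$

## C Proof of Theorem 3

By scaling, assume $\kappa=1$. We perturb orthogonal inputs so that repeated inputs first reveal irrelevant coordinates, and only afterwards reveal the directions that have not been sampled.

**Lemma 3.** *Let $M\le n+m$. Let $V\in\mathbb R^M$ equal the basis vector $e_i$ with probability $p_i$, and zero otherwise. Put $p=\min_ip_i$. Let $N$ be the number of basis vectors missing from $n$ independent copies of $V$. For every $\iota>0$, there is a model with kernel bounded by one such that $|\varepsilon_0-\sum_ip_i|\le\iota$, $\varepsilon_{n+m}\le\iota$, and*
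$$mp\,P(N\ge m)-\iota\le\varepsilon_n\le\sum_ip_i(1-p_i)^n+\iota .$$

**Proof.** Let $d=n+m$. Let $G$ and $H$ be uniform on the unit balls of $\mathbb R^M$ and $\mathbb R^{d-M}$, independent of each other and of $V$. For $0<\eta<1$, set
$$X=(V+\eta^2G,\ \eta H)/(1+2\eta).$$
Then $|X|\le1$. As $\sigma\to0$, $\varepsilon_j$ tends to $\mathbb E\operatorname{tr}(\Sigma P_j)$, where $P_j$ projects onto the orthogonal complement of $X_1,\dots,X_j$. Since $X$ has a density, $P_{n+m}=0$ almost surely. The rank of $P_n$ is at least $m$.

Now let $\eta\to0$, keeping the variables $(V_j,G_j,H_j)$ fixed. Then $\Sigma\to\operatorname{diag}(p_1,\dots,p_M,0,\dots,0)$, which gives the claim on $\varepsilon_0$. A unit vector $w=(w',w'')$ in the range of $P_n$ satisfies
$$V_j^\top w'+\eta^2G_j^\top w'+\eta H_j^\top w''=0,\qquad j\le n. \tag{9}$$
If $e_i$ has been sampled, then $|w'_i|\le2\eta$ for all such $w$, and so $(P_n)_{ii}\le4\eta^2$. The other diagonal entries are at most one. This gives the upper bound on $\varepsilon_n$.

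For the lower bound, suppose $N\ge m$. For each sampled $e_i$, subtract the first equation in (9) with $V_j=e_i$ from the later ones with $V_j=e_i$, and discard that first equation. Keep the equations with $V_j=0$. This leaves $n-(M-N)\ge d-M$ equations
$$\tilde H_j^\top w''=-\eta\,\tilde G_j^\top w',\qquad|\tilde G_j|\le2 .$$
The vectors $\tilde H_j$ do not depend on $\eta$. Given $V_1,\dots,V_n$, they have a joint density, so they span $\mathbb R^{d-M}$ almost surely. Hence $w''\to0$ uniformly over such $w$, and $w^\top\Sigma w\ge p-o(1)$. (If $d=M$, this is immediate.) Thus $\liminf\operatorname{tr}(\Sigma P_n)\ge mp$ almost surely on $\{N\ge m\}$, and Fatou's lemma gives the lower bound.

It remains to choose first $\eta$ and then $\sigma$ small enough. ∎

The indicators that make up $N$ are negatively correlated, so $\operatorname{Var}N\le\mathbb EN$. By Chebyshev's inequality,
$$P\big(N<(1-\gamma)\mathbb EN\big)\le1/(\gamma^2\,\mathbb EN),\qquad0<\gamma<1. \tag{10}$$

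**Part (a).** The upper bound is Eq. (5). For the lower bound, write $\omega=\omega(n/m)$. Then $me^\omega=n/\omega\ge n/\omega(n)$, which tends to infinity uniformly in $m$. Fix $\gamma\in(0,1)$ and put
$$M^*=1+\Big\lceil\frac n{(1-\gamma)\omega}\Big\rceil,\qquad M=\min(M^*,n+m),\qquad p_i=1/M .$$
If $M=n+m$, then $N\ge m$ surely. Otherwise,
$$\mathbb EN=M(1-1/M)^n\ge Me^{-n/(M-1)}\ge\frac{me^{\gamma\omega}}{1-\gamma}.$$
Thus $(1-\gamma)\mathbb EN\ge m$ and $\mathbb EN\ge(me^\omega)^\gamma\to\infty$. By Eq. (10), $P(N\ge m)\to1$ uniformly in $m$.

Lemma 3 now shows that the supremum is at least
$$(1-o(1))\,m/M^*=(1-\gamma-o(1))\,m\omega/n .$$
Since $\gamma$ is arbitrary, part (a) follows.

**Part (b).** Necessity follows from $\varepsilon_0\le1$ and Eq. (4) with $l=0$.

The set of attainable limits is closed, so for sufficiency we may assume $b>0$ and $be^\lambda<a+b\le1$, where $\lambda=b/\delta$. Then $e^\lambda-1<\lambda e^\lambda<1/\delta$. Choose $\gamma>0$ so small that
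$$(1+\gamma)be^\lambda<a+b,\qquad(1+\gamma)e^\lambda<1+1/\delta .$$
Let $m=\lceil\delta n\rceil$ and $M=1+\lfloor(1+\gamma)me^\lambda\rfloor$. Set $p_i=b/m$ for $i<M$, and choose $p_M$ so that $\sum_ip_i=a+b$.

For large $n$, we have $M\le n+m$, the probability $p_M$ is bounded away from zero, and $p=b/m$. Moreover,
$$\mathbb EN/m\to1+\gamma,\qquad\sum_ip_i(1-p_i)^n\to(1+\gamma)b .$$
By Eq. (10), $P(N\ge m)\to1$. Lemma 3 therefore gives models in which $\varepsilon_0\to a+b$, $\varepsilon_{n+m}\to0$, and all limit points of $\varepsilon_n$ lie in $[b,(1+\gamma)b]$. Letting $\gamma\to0$ completes the proof. ∎

## D Proof of Theorem 4

Put $s=1+\beta\kappa$, $g(\lambda)=\lambda e^{n\lambda/s}$ and $p_w(x)=F(w^\top x)$. Let $c(x,x')$ be the covariance of $p_W(x)$ and $p_W(x')$ given $Z^n$. Let $C$ be the corresponding operator on $L^2(\mu)$. We first show that
$$\mathbb E\operatorname{tr}g(4C)\le\beta\kappa. \tag{11}$$

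The negative log posterior has Hessian
$$H_w=I+\sum_{i\le n}\ell''(Y_iw^\top X_i)X_iX_i^\top .$$
Define $D_w:\mathbb R^d\to L^2(\mu)$ by $(D_wa)(x)=F'(w^\top x)\,x^\top a$. Applying Lemma 1(b) to $w\mapsto\langle p_w,\theta\rangle$ for every $\theta\in L^2(\mu)$ gives
$$C\preceq\mathbb E\big[D_WH_W^{-1}D_W^*\mid Z^n\big].$$
Since $F(t)+F(-t)=1$, direct differentiation gives
$$F(t)\ell''(t)+F(-t)\ell''(-t)=\frac{F'(t)^2}{F(t)F(-t)}\ge4F'(t)^2 .$$
Therefore $4D_w^*D_w\preceq\Sigma_w:=\mathbb E[\ell''(Yw^\top X)XX^\top\mid W=w]$.

For a positive trace-class operator $K$, $\operatorname{tr}g(K)$ is the supremum of $\sum_ig(\langle\theta_i,K\theta_i\rangle)$ over orthonormal systems. It is thus monotone and convex in $K$. Also, $D_wH_w^{-1}D_w^*$ and $H_w^{-1/2}D_w^*D_wH_w^{-1/2}$ have the same nonzero eigenvalues. Hence
$$\mathbb E\operatorname{tr}g(4C)\le\mathbb E\operatorname{tr}g\big(H_W^{-1/2}\Sigma_WH_W^{-1/2}\big).$$

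Now condition on $W$. The vectors $\sqrt{\ell''(Y_iW^\top X_i)}\,X_i$ are i.i.d., with second moment $\Sigma_W$ and squared norm at most $\beta\kappa$. The matrix on the right is $T_n$ for the regression model with these inputs and $\sigma=1$. Lemma 2 with $l=0$ gives Eq. (11).

Next, let $v(x)=\bar p_n(1-\bar p_n)$ at the input $x$. By Bayes' rule, a new example $(x,y)$ changes the predictive probability by $c(\cdot,x)(\mathbf 1\{y=1\}-\bar p_n(x))/v(x)$. The drop in Brier risk is the expected squared norm of this change. With $(\gamma_i,\theta_i)$ the eigenpairs of $C$, we obtain
$$\mathrm{br}_n-\mathrm{br}_{n+1}=\mathbb E\,\frac{\|c(\cdot,X)\|_{L^2(\mu)}^2}{v(X)}=\mathbb E\sum_ia_i\gamma_i,\qquad a_i=\frac{\gamma_i\theta_i(X)^2}{v(X)}.$$
Almost surely, $\sum_i\gamma_i\theta_i(X)^2\le c(X,X)\le v(X)$, since $p_W$ takes values in $[0,1]$. Thus $\sum_ia_i\le1$.

Put $\tau=4n/s$. Convexity of the exponential, the bound $4v\le1$ and Eq. (11) give
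$$\mathbb E\Big[4v(X)\,e^{\tau\sum_ia_i\gamma_i}\Big]\le\mathbb E\Big[4v(X)\Big(1+\sum_ia_ie^{\tau\gamma_i}\Big)\Big]\le1+\mathbb E\operatorname{tr}g(4C)\le1+\beta\kappa .$$
Taking logarithms and using Jensen's inequality,
$$\tau(\mathrm{br}_n-\mathrm{br}_{n+1})\le\beta\kappa-\mathbb E\ln\big(4v(X)\big).$$

Finally, $-\ln(4p(1-p))$ is convex in $p$, and $\ell(0)=\ln2$. With $f=W^\top X$,
$$-\mathbb E\ln\big(4v(X)\big)\le\mathbb E\big[\ell(f)+\ell(-f)-2\ell(0)\big]\le\beta\,\mathbb Ef^2\le\beta\kappa .$$
Hence $\mathrm{br}_n-\mathrm{br}_{n+1}\le2\beta\kappa/\tau$, which is the claim. ∎

## E Proof of Theorem 5

If $X$ is centered elliptical, then so is $S_n^{1/2}X$ given $Z^n$. By the restart property, it suffices to treat $n=0$. The case $X=0$ is trivial. Otherwise, after normalizing $\zeta$ and using the polar decomposition of $L$, we may assume $X=\Sigma^{1/2}\zeta$. After a rotation, $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$.

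For $t\ge0$, consider the model with input $X(t)=(I+t\Sigma)^{1/2}X$. Let $\Phi_j$ have rows $X_1^\top,\dots,X_j^\top$. In this model, $I(W;Z^j)$ equals
$$\mathcal I_j(t)=\tfrac12\,\mathbb E\ln\det\big(I+\sigma^{-2}\Phi_j(I+t\Sigma)\Phi_j^\top\big).$$
The log determinant is increasing and concave in $t$. Its derivative at zero is $\operatorname{tr}[\Sigma(I-S_j)]\le\operatorname{tr}\Sigma$. By dominated convergence, the right derivative satisfies $2\mathcal I_j'(0)=\varepsilon_0-\varepsilon_j$. Thus
$$\varepsilon_0-2\varepsilon_1+\varepsilon_2=2\,(2\mathcal I_1-\mathcal I_2)'(0). \tag{12}$$

The quantity $2\mathcal I_1-\mathcal I_2$ is the sensitivity $I(Z_1;Z_2)$. Evaluating the $2\times2$ determinant shows that it equals $\frac12\Psi(t,t)$, where
$$\Psi(t,t')=-\mathbb E\ln\Big(1-\big(u(X_1(t))^\top u(X_2(t'))\big)^2\Big),\qquad u(x)=\frac x{\sqrt{\sigma^2+|x|^2}} .$$
The function $\Psi$ is symmetric. By Eq. (12), it suffices to show that $\Psi$ is nondecreasing in $t$ for each fixed $t'\ge0$.

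Write $X_2(t')=D^{1/2}\zeta_2$, where $D$ is diagonal with entries $d_i=\lambda_i+t'\lambda_i^2$. Condition on $X_1=x$ and on $|\zeta_2|$. We may assume $|\zeta_2|>0$, since otherwise the integrand vanishes. Put $c=\sigma^2/|\zeta_2|^2$ and $u=u(X_1(t))$. The integrand is $\ln(Q_1(\zeta_2)/Q_2(\zeta_2))$, where
$$Q_1(z)=z^\top(D+cI)z,\qquad Q_2(z)=Q_1(z)-(u^\top D^{1/2}z)^2 .$$
Both forms are positive definite. Their ratio depends only on the direction of $\zeta_2$, which is uniform. We may therefore replace $\zeta_2$ by a standard Gaussian vector.

We use the identity $\ln(Q_1/Q_2)=\int_0^\infty(e^{-\tau Q_2/2}-e^{-\tau Q_1/2})\,d\tau/\tau$, whose integrand is nonnegative. Gaussian integration and the matrix determinant lemma show that the conditional expectation equals
$$\int_0^\infty\det\big(I+\tau(D+cI)\big)^{-1/2}\Big[\Big(1-\sum_i\alpha_iu_i^2\Big)^{-1/2}-1\Big]\frac{d\tau}\tau,\qquad \alpha_i=\frac{\tau d_i}{1+\tau c+\tau d_i}.$$
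Only $u$ depends on $t$. So it remains to show that $\sum_i\alpha_iu_i^2$ is nondecreasing in $t$.

Introduce an index $0$ with $x_0=\sigma$ and $\lambda_0=\alpha_0=0$. Then
$$\sum_{i\ge1}\alpha_iu_i^2=\frac{\sum_{i\ge0}\alpha_ix_i^2(1+t\lambda_i)}{\sum_{i\ge0}x_i^2(1+t\lambda_i)} .$$
The numerator of the derivative in $t$ is
$$\frac12\sum_{i,j\ge0}x_i^2x_j^2(\alpha_i-\alpha_j)(\lambda_i-\lambda_j).$$
It is nonnegative because $\alpha_i$ is an increasing function of $\lambda_i$, including at the index $0$. ∎

## F Proof of Theorem 6

We first prove a bound at $n=0$.

**Lemma 4.** *If $|X|^2\le\sigma^2$ almost surely, then $\varepsilon_0-2\varepsilon_1+\varepsilon_2\ge\|\Sigma\|^3/(72\sigma^4)$.*

**Proof.** With $u(\cdot)$ as in Appendix E, put $u=u(X_1)$, $v=u(X_2)$ and $r=u^\top v$. Let $G=\Sigma/\sigma^2$ and $R=\mathbb Euu^\top$. Then $|u|^2\le\frac12$, $|r|\le\frac12$ and $R\preceq G\preceq2R$.

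Inverting the covariance matrices of one and two labels gives
$$\varepsilon_0-\varepsilon_1=\mathbb E\,u^\top\Sigma u,\qquad \varepsilon_0-\varepsilon_2=\mathbb E\,\frac{u^\top\Sigma u+v^\top\Sigma v-2r\,u^\top\Sigma v}{1-r^2}.$$
Therefore
$$\frac{\varepsilon_0-2\varepsilon_1+\varepsilon_2}{2\sigma^2}=\mathbb E\,\frac{r\,u^\top Gv}{1-r^2}-\mathbb E\,\frac{r^2\,u^\top Gu}{1-r^2}. \tag{13}$$

For every $j\ge1$,
$$\mathbb E[r^j\,u^\top Gv]=\big|\mathbb E[u^{\otimes j}\otimes G^{1/2}u]\big|^2\ge0 .$$
Expanding $r/(1-r^2)$ and keeping only $j=1$, we see that the first term of Eq. (13) is at least $\operatorname{tr}(R^2G)$. The second term is at most
$$\tfrac43\,\mathbb E\big[(u^\top Ru)(u^\top Gu)\big]\le\tfrac23\,\mathbb E\big[|Ru|\,|Gu|\big]\le\tfrac23\sqrt{\operatorname{tr}(R^3)\operatorname{tr}(RG^2)} .$$

Since $R\preceq G$, we have $\operatorname{tr}(R^3)\le\operatorname{tr}(R^2G)$. With $H=2R-G\succeq0$, we also have
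$$2\operatorname{tr}(R^2G)-\operatorname{tr}(RG^2)=\operatorname{tr}(RHG)=\tfrac12\operatorname{tr}(G^2H)+\tfrac12\operatorname{tr}(H^2G)\ge0 .$$
So the second term of Eq. (13) is at most $\frac{2\sqrt2}3\operatorname{tr}(R^2G)$.

The claim follows from $2(1-\frac{2\sqrt2}3)>\frac19$ and $\operatorname{tr}(R^2G)\ge\operatorname{tr}(R^3)\ge\|G\|^3/8$. ∎

Part (a) of the theorem follows from Lemma 4 and the restart property.

For part (b), split the sample into two halves. With probability at least $1-\rho_n$, each of the $J$ sets contains a training input from each half. On this event, let $x$ lie in the same set as the training inputs $X_i$ and $X_j$, with $i\ne j$. Comparing the posterior mean with the predictor $(Y_i+Y_j)/2$ gives
$$x^\top S_nx\le\big|x-\tfrac12(X_i+X_j)\big|^2+\tfrac12\sigma^2\le\sigma^2 .$$
Hence Lemma 4 applies to the restarted model, whose second difference is at least $\|T_n\|^3/(72\sigma^4)$. Since $S_n\succeq(1+n\kappa/\sigma^2)^{-1}I$, we have
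$$\|T_n\|\ge\frac{\sigma^2\|\Sigma\|}{\sigma^2+n\kappa}.$$
Outside this event, the second difference of the restarted model is at least $-\kappa$. Taking expectations proves part (b). ∎
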